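# Minimax Big Histogram Aggregation under Geo-Indistinguishability for Every Number of Participants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fine-grained spatial crowdsensing produces histograms whose buckets may far outnumber the participants. The squared error of the bit flipping matrix mechanism of Wang et al. is a sum over all buckets, so it grows with the map. We study the smallest worst-case squared error that geo-indistinguishability permits, for every privacy budget and every number $N$ of participants. For finite domains in a $D$-dimensional normed space, we give an explicit formula that is tight up to a factor depending only on $D$, and a one-round protocol that attains it. The formula involves only the buckets in a single ball of radius $1/\epsilon$. For an arbitrary finite metric, we characterize the error up to a factor polylogarithmic in $N$ and the number of buckets, using an interactive protocol that need not be computationally efficient. All lower bounds allow biased estimators and interaction.**

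## I. Introduction

Spatial crowdsensing applications summarize locations and sensor readings by histograms. Finer resolution and additional sensors enlarge the domain $S$ of the histogram, while the number $N$ of participants stays limited. Geo-indistinguishability [2], [3] protects the participants by requiring that values at distance $d$ produce every report with probabilities within a factor $e^{\epsilon d}$.

Wang et al. [1] proposed the bit flipping matrix mechanism (BFMM) for this task. Let $r_k$ be $\epsilon$ times the distance from bucket $k$ to its nearest neighbor, and let $v(r)=e^r/(e^r-1)^2$. Their main error bound [1, Theorem 4] for the estimate $\hat H$ of the histogram $H$ is

$$E\|\hat H-H\|_2^2\le N\sum_{k\in S}v(r_k/2).\tag{1}$$

In (1), every participant adds noise to every bucket, however distant. The bound also ignores the fact that few buckets of a big histogram can have large counts. Later work found optimal mechanisms when all distances are equal [9], [11] and for block-structured privacy [7]. We know of no published matching bounds on the squared error for general metrics, or for general point sets in the plane.

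In this paper, we bound the optimal worst-case error $\mathrm{OPT}_N$ from both sides, without assuming that $N$ is large. Our contributions are the following.

- For every finite domain in a $D$-dimensional normed space, which includes the weighted Euclidean and Manhattan domains of [1], we prove that $\mathrm{OPT}_N$ equals
$$\max_A\ \min\Big\{N\sum_{k\in A}v(r_k),\ \frac{N^2}{|A|}\Big\}$$
up to a factor depending only on $D$ (Theorem 4). Here $A$ ranges over nonempty subsets of balls of radius $1/\epsilon$. Compared with (1), the argument of $v$ is doubled, the sum is confined to one ball, and it is cut off when $N$ is small. One round suffices.
- For every finite metric, we determine $\mathrm{OPT}_N$ up to a factor $O(\log^6(|S|N))$ (Theorem 5). The upper bound uses $O(\log^2(|S|N))$ rounds, and each participant reports once.
- The general formula has one term for measuring known buckets and one for finding the heavy buckets. We give metrics on which the second term is polynomially larger than the first.

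Section II fixes the model. Section III presents the basic randomizer. Section IV builds the protocols and states their error bounds. Section V evaluates the bounds on examples, Section VI discusses related work, and Section VII concludes. The longer proofs are in the appendix.

## II. Definitions

This section describes the protocols we allow and the privacy they must provide. The letters $c,C$ denote positive absolute constants, and $C_D$ depends only on $D$. Their values may change from line to line.

### A. System Model

The domain is a finite metric space $(S,d)$ with $|S|\ge2$. Participant $i$ holds $s_i\in S$, and $H_k=|\{i:s_i=k\}|$. A *protocol* has finitely many rounds of public messages. Each message depends only on its sender's datum and coins and on the earlier transcript. The untrusted aggregator, whose coins are part of the transcript, outputs $\hat H$. The *error* of the protocol is $\max_{s_1,\dots,s_N}E\|\hat H-H\|_2^2$.

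All distances below are measured in $\rho=\epsilon d$, and $B(x,R)$ is the closed ball. We write $\mathbf 1_k$ for the indicator of bucket $k$, and

$$r_k=\min_{x\ne k}\rho(x,k),\qquad a_k=1-e^{-r_k},\qquad v_k=v(r_k)=e^{-r_k}/a_k^2,$$

$$\phi_T(x)=e^{-\rho(x,T)}\quad(\emptyset\ne T\subseteq S),\qquad W=\max_x\sum_{k\ne x}e^{-\rho(x,k)}.$$

*Definition 1:* The domain has *dimension at most $D$* if, for all $R,\ell>0$, a ball of radius $R$ contains at most $(1+2R/\ell)^D$ points that are $\ell$-separated, that is, at pairwise distance at least $\ell$.

By comparing volumes, every subset of a $D$-dimensional normed space has this property.

### B. Privacy Definition

*Definition 2 ([2], [3]):* A protocol is *$\epsilon$-geo-indistinguishable*, or *private*, if changing one participant's datum from $x$ to $y$ changes the probability of any set of transcripts by a factor of at most $e^{\rho(x,y)}$. The infimum of the errors of private protocols is $\mathrm{OPT}_N$.

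Let $\mathcal C$ be the cone of functions $f:S\to[0,\infty)$ with $f(x)\le e^{\rho(x,y)}f(y)$ for all $x,y$. It contains the nonnegative constants and the functions $e^{\pm\rho(\cdot,T)}$, and it is closed under sums and minima. A randomizer with finitely many outputs is private exactly when the probability of each output, as a function of the input, lies in $\mathcal C$.

Each message depends on the data only through its sender's datum. Hence, relative to a measure that does not depend on the data, the transcript has a density of the form

$$\prod_{i=1}^N f_i(s_i),\tag{2}$$

where the functions $f_i$ depend on the transcript. For a private protocol, varying one datum shows that almost surely each $f_i$ is a positive member of $\mathcal C$.

## III. Notched Plateau Mechanism

In the notched plateau mechanism (NPM), a participant reports a set $T$ of buckets together with some random signs. The likelihood of $T$ is flat on $T$ and decays away from it. The flat part leaves room to cut notches into the likelihood, and the signs say which notches are cut. We first describe the randomizer and then check its privacy.

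### A. Designs and Notches

A *design* gives each nonempty $T\subseteq S$ a weight $\lambda_T\ge0$ and a vector $z_T\in\mathbb R^S$ supported on $T$, such that $\sum_T\lambda_T\phi_T(x)\le1$ for all $x$. Its *coverage* of bucket $k$ is $\kappa_k=\sum_T\lambda_Tz_{T,k}$.

A *notch* is a function $n:S\to[0,1]$ with $1-n\in\mathcal C$. For example, $a\mathbf 1_k$ is a notch whenever $0\le a\le a_k$.

Take notches $n_j$ with pairwise disjoint supports, and *anchors* $k_j\in S$ such that $n_j$ is supported in $B(k_j,R)$. Several notches may share an anchor. For $J_T=\{j:k_j\in T\}$ and $\zeta\in\{\pm1\}^{J_T}$, put

$$f_{T,\zeta}=\min\{1,e^R\phi_T\}-\sum_{j\in J_T:\ \zeta_j=-1}n_j.$$

**Algorithm 1: Notched Plateau Mechanism**

1. On input $x$, report $(T,\zeta)$ with probability $\frac12e^{-R}\lambda_T2^{-|J_T|}f_{T,\zeta}(x)$. With the remaining probability, report $\bot$.
2. Decode $(T,\zeta)$ as the vector $Z$ with $Z_j=4e^R\zeta_jz_{T,k_j}$ for $j\in J_T$ and $Z_j=0$ otherwise. Decode $\bot$ as $Z=0$.

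### B. Privacy Constraints

***Theorem 1:*** Algorithm 1 is private, reports $\bot$ with probability at least $1/2$, and satisfies $E[Z_j\mid x]=\kappa_{k_j}n_j(x)$.

*Proof:* If $j\in J_T$, then $e^R\phi_T\ge1$ on the support of $n_j$. The supports are disjoint, so $f_{T,\zeta}$ is the minimum of $1$, $e^R\phi_T$ and the functions $1-n_j$ with $\zeta_j=-1$. Thus $f_{T,\zeta}\in\mathcal C$.

The total probability $F(x)$ of the reports other than $\bot$ lies in $\mathcal C$ and is at most $1/2$. Therefore

$$F(y)-F(x)\le(e^{\rho(x,y)}-1)F(x)\le(e^{\rho(x,y)}-1)(1-F(y)),$$

which says that $1-F\in\mathcal C$. Finally, for $j\in J_T$, the average of $\zeta_jf_{T,\zeta}(x)$ over all $\zeta$ is $n_j(x)/2$. Summing over $T$ gives the expectation. ∎

## IV. Implementation

We use NPM in three ways. The direct approach estimates a prescribed set of buckets without bias. The other two approaches add a search for the buckets worth estimating, which is needed when $N$ is small.

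### A. A Direct Approach

A *decomposition* of a nonempty set $A\subseteq S$ is a family of vectors $u_T$, each supported on a nonempty $T\subseteq A$, with $\sum_Tu_{T,k}=1/a_k$ for all $k\in A$. Any partition of $A$ gives a decomposition, by taking $u_{T,k}=1/a_k$ on each part $T$. The *cost* of a decomposition is

$$\max_{x\in S}\sum_T\|u_T\|_2\,\phi_T(x),$$

and $G(A)$ denotes the least cost. Taking $x=k$ shows that $G(A)\ge1/a_k$ for $k\in A$. Also, $G$ is subadditive over disjoint unions.

A decomposition of cost $g$ gives the design $\lambda_T=\|u_T\|_2/g$, $z_T=gu_T/\|u_T\|_2$, where sets with $u_T=0$ are omitted. Its coverage is $1/a_k$ on $A$. The *direct approach* runs NPM with this design, $R=0$ and the notches $a_k\mathbf 1_k$ for $k\in A$, and adds up the decoded reports.

***Theorem 2:***

(a) The direct approach is unbiased on $A$, and its expected squared error on $A$ is at most $8Ng^2$.

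(b) If $W\le1/4$, some private one-round protocol has error at most $8NW$.

(c) For every metric, some private one-round protocol has error at most $CN\sum_kv_k$.

*Proof:* (a) By Theorem 1, $E[Z_k\mid x]=\mathbf 1_k(x)$ and $E\|Z\|_2^2\le\frac12(4g)^2$.

(b) On input $x$, report $k\ne x$ with probability $Q_{kx}=e^{-\rho(x,k)}$, and otherwise report $x$. As $Q_{kk}\ge3/4\ge e^{-r_k}$, the function $n=(1-Q_{kk})\mathbf 1_k$ is a notch. The probability of report $k$ is $\min\{\phi_{\{k\}},1-n\}\in\mathcal C$. The matrix $Q$ is symmetric with $\|I-Q\|\le2W$, so $\|Q^{-1}\|\le2$. The indicator vector of one report has total variance at most $1-(1-W)^2\le2W$. Apply $Q^{-1}$ to the histogram of the reports.

(c) Let $V=\sum_kv_k\ge\sum_ke^{-r_k}\ge W$. By (b), we may assume $V>1/4$. Put all buckets with $r_k\le1$ into one part, whose vector has norm at most $\sqrt{eV}$. Sort the others by increasing $r_k$ and cut them into consecutive parts $T_1,T_2,\dots$ of size $q=\lceil V\rceil$, the last possibly shorter. Their vectors have norm at most $2\sqrt q$. For $j\ge2$ and $x\notin T_j$, we have $\phi_{T_j}(x)\le q^{-1}\sum_{k\in T_{j-1}}e^{-r_k}$, so $\sum_j\phi_{T_j}\le3$. The cost is at most $\sqrt{eV}+6\sqrt q\le C\sqrt V$, and (a) applies. ∎

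Since $v(r/2)=4\cosh^2(r/4)\,v(r)$, the bound in (c) never exceeds a constant multiple of (1).

### B. A Multiscale Approach

Suppose that $S$ has dimension at most $D$, and define

$$\Psi_N=\max_{x\in S}\ \max_{\emptyset\ne A\subseteq B(x,1)}\ \min\Big\{N\sum_{k\in A}v_k,\ \frac{N^2}{|A|}\Big\}.\tag{3}$$

Set

$$t=\frac{2\Psi_N}{N},\qquad\eta=\frac{\sqrt N}{2t},\qquad\sigma=\frac{16\cdot5^D\sqrt{2N}}{\eta},\qquad U=\{k:r_k\ge\eta\}.$$

The buckets outside $U$ are estimated directly. A bucket in $U$ is kept only if its surroundings look populated at every scale.

A *test* is a function $g:S\to[0,1]$, and its *mass* is $H(g)=\sum_ig(s_i)$. The tests of level $0$ are $\mathbf 1_k$ for $k\in U$. Let $J\ge1$ be least such that $2^J\eta$ exceeds the diameter of $S$. For $1\le j\le J$, choose a maximal $2^j\eta$-separated set $X_j\subseteq S$. The tests of level $j$ are

$$g_{j,w}(x)=\min\Big\{1,\Big(2-\frac{\rho(x,w)}{2^j\eta}\Big)_+\Big\},\qquad w\in X_j.$$

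The *level-$j$ ancestor* of $k\in U$ is the test $g_{j,w}$ for a fixed nearest point $w\in X_j$. It equals $1$ at $k$. Finally, partition $S$ into *cells* by assigning each bucket to a nearest point of a maximal $1$-separated set.

**Algorithm 2: A Multiscale Algorithm**

1. If $\sigma\ge N$, return $\hat H=0$.
2. For every test $g$ of every level $j$, participant $i$ reports $g(s_i)$ plus independent Laplace noise of scale $2^{-j/2}\sigma/\sqrt{2N}$. Let $Y_g$ be the sum of these reports.
3. In the same round, estimate $S\setminus U$ by the direct approach for the metric $\rho/2$, using the partition of $S\setminus U$ by cells.
4. For $k\in U$, set $\hat H_k=Y_{\mathbf 1_k}$ if every ancestor $g$ of $k$ has $Y_g\ge2\sigma$. Otherwise set $\hat H_k=0$.

***Theorem 3:*** On a domain of dimension at most $D$, Algorithm 2 is private.

*Proof:* At most $5^D$ tests of one level are nonzero at any point, and each test of level $j$ is $(2^j\eta)^{-1}$-Lipschitz. So the vectors of level-$j$ test values at $x$ and $y$ differ by at most $2\cdot5^D\rho(x,y)/(2^j\eta)$ in $\ell_1$. The log likelihood ratio in step 2 is thus at most $\sum_{j\ge0}2^{-j/2}\rho(x,y)/8\le\rho(x,y)/2$. By Theorem 1, step 3 adds at most $\rho(x,y)/2$. ∎

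### C. An Adaptive Approach

In a general metric, finding the heavy buckets has a price of its own. For nonempty $A\subseteq S$, define

$$h(A)=\max_p\ \min_{\emptyset\ne T\subseteq A}\ \langle p,\phi_T\rangle\,\max\Big\{\frac{|A|}{|T|},\sqrt{\frac{N|A|}{|T|}}\Big\},$$

where $p$ ranges over distributions on $S$. Informally, about $h(A)$ participants can gather at a random bucket of $A$ without being located, when the others are distributed according to $p$. Put

$$\Lambda_N=\max_{\emptyset\ne A\subseteq S}\ \max\Big\{\min\Big\{NG(A)^2,\frac{N^2}{|A|}\Big\},\ \min\big\{Nh(A),\,|A|h(A)^2\big\}\Big\}.\tag{4}$$

For this approach, set $t=2\Lambda_N/N$. Singletons show that $t\ge2$. If $t\ge N$, we return $\hat H=0$. Otherwise let $m=\lfloor N/t\rfloor\ge N/(2t)$. By (4),

$$G(A)^2\le t\ \text{ if }|A|\le m,\qquad h(A)\le t\ \text{ if }|A|\ge m.\tag{5}$$

Let $L=\lceil\log_2(2|S|N)\rceil$. We partition $S$ into colored *clusters* by standard ball growing [18]. For each new color, start with the pool of uncolored buckets and repeat the following until the pool is empty, counting balls within the pool.

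- Pick a center $w$ in the pool, and the least $i\ge0$ with $|B(w,(i+1)/L)|\le2|B(w,i/L)|$.
- Make the smaller ball a cluster of this color, and remove the larger ball from the pool.

Since $2^i\le|S|$, each cluster lies within distance $1$ of its center. Clusters of one color are more than $1/L$ apart. Each color takes at least half of the uncolored buckets, so $L$ colors suffice.

A cluster $K$ has the notch $n_K=(1-e^{\rho(\cdot,K)-1/(2L)})_+$ and the test $g_K=n_K/(1-e^{-1/(2L)})$, which equals $1$ on $K$. Tests of clusters of one color have disjoint supports. The test of a bucket $k$ is $\mathbf 1_k$.

Call a family $\mathcal F$ of tests *cheap* if some private randomizer yields estimates $Z_g$ with $E[Z_g\mid x]=g(x)$ and, for every output,

$$\max_{g\in\mathcal F}|Z_g|\le\beta,\qquad\sum_{g\in\mathcal F}Z_g^2\le\frac{\beta^2|\mathcal F|}{N}.\tag{6}$$

Here $\beta=C_1Lt$ for a sufficiently large absolute constant $C_1$.

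***Lemma 1:***

(a) Among any $n\ge2m$ clusters of one color, some $n/2$ or more have tests that form a cheap family.

(b) The tests of any $n>m$ buckets lying in at most $3Lm$ clusters form a cheap family.

*Proof:* See Appendix B. ∎

We assign each participant independently and uniformly to one of $M=4L^2$ rounds. In a *settling round*, the set $I$ of participants assigned to it uses the randomizer of a cheap family $\mathcal F$. The aggregator computes $Y_g=M\sum_{i\in I}Z_{i,g}$ and *settles* the $\lceil|\mathcal F|/2\rceil$ tests with the smallest values of $\sum_{i\in I}Z_{i,g}^2$. A settled test is *heavy* if $Y_g>3t'$ and *light* otherwise, where $t'=C_2L^4t$ for a sufficiently large absolute constant $C_2$.

**Algorithm 3: An Adaptive Algorithm**

1. For each color, while at least $2m$ of its clusters are unsettled, run a settling round on a family of them given by Lemma 1(a).
2. If some color has more than $m$ heavy clusters, return $\hat H=0$. Otherwise set $\hat H_k=0$ on all light clusters. The other buckets lie in at most $3Lm$ clusters.
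3. While more than $m$ of these buckets are unsettled, run a settling round on the unsettled ones by Lemma 1(b). Set $\hat H_k=Y_{\mathbf 1_k}$ for heavy buckets and $\hat H_k=0$ for light ones.
4. In round $M$, apply the direct approach with a least-cost decomposition to the remaining buckets, and multiply its output by $M$.
5. Clip every estimate to $[0,N]$.

A round of step 1 settles at least a quarter of the unsettled clusters of its color, and a round of step 3 settles at least half of the unsettled buckets. So at most $3L^2+L+1\le M$ rounds are used. Each participant sends at most one report, through a private randomizer determined by the earlier transcript. Hence the protocol is private.

### D. Error Bounds for Histogram Estimation

The next two theorems are our main results. Both hold for every $\epsilon>0$ and every $N\ge1$.

***Theorem 4:*** If $S$ has dimension at most $D$, then

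$$c\,\Psi_N\le\mathrm{OPT}_N\le C_D\,\Psi_N.$$

The upper bound is attained in one round, by Theorem 2(b) if $W\le1/4$ and by Algorithm 2 otherwise.

*Proof:* See Appendices A and C. ∎

***Theorem 5:*** Let $S$ be any finite metric space. If $W\le1/4$, then $\frac45NW\le\mathrm{OPT}_N\le8NW$. If $W>1/4$, then

$$\frac{c\,\Lambda_N}{\ln^2(2|S|)}\le\mathrm{OPT}_N\le C\,\Lambda_N\ln^4(2|S|N),$$

and the upper bound is attained by the adaptive approach.

*Proof:* See Appendices B and C. ∎

### E. Computational Overheads

We count arithmetic operations and draws of random variables for the multiscale approach.

**Constructor:** For each ball and each size $|A|$, the best set in (3) consists of the buckets with the largest $v_k$. Thus $\Psi_N$, the separated sets and the cost of the cell partition can all be computed in $O(J|S|^2)$ operations.

**Randomizer:** A participant needs $O(J|S|)$ operations.

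**Estimator:** The aggregator needs $O(NJ|S|)$ operations. When $W\le1/4$, it instead counts the reports and solves one linear system of size $|S|$.

The adaptive approach relies on programs with exponentially many variables. We make no claim about its efficiency.

## V. Examples

We evaluate the bounds analytically on two kinds of domains.

**Grids:** Let $S$ be a cubic grid in Euclidean $\mathbb R^D$, and let $r$ be $\epsilon$ times its spacing. Assume that each side has at least $\max\{2,1/r\}$ points. For $r\le1$, we have $v_k=\Theta(r^{-2})$, and the largest unit ball has $\Theta_D(r^{-D})$ points. For $r>1$, unit balls are single points. Maximizing over $|A|$ in (3) gives Table I.

TABLE I: Order of the error on a grid, for fixed $D$

| Spacing | BFMM bound (1) | $\mathrm{OPT}_N$ |
|---|---|---|
| $r\le1$ | $N\lvert S\rvert r^{-2}$ | $\min\{Nr^{-D-2},\ N^{3/2}r^{-1},\ N^2\}$ |
| $r>1$ | $N\lvert S\rvert e^{-r/2}$ | $Ne^{-r}$ |

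The order of the optimal error does not depend on the extent of the map, even logarithmically.

**Projective planes:** This example shows that the second term of (4) cannot be dropped. Let $S$ consist of the points and lines of a projective plane of order $q$. Let $\rho$ be $\frac12\ln q$ times the distance in the incidence graph, and let $N=q^2+q+1$. Then $W>1/4$ and $1/a_k<4$.

Let $A$ be the set of all points, and let $p$ be uniform on $S$. A set $T$ of $j$ points meets at least $\frac q2\min\{j,q\}$ lines, so

$$\sum_x\phi_T(x)\ge\max\{j,q\}+\tfrac12\sqrt q\min\{j,q\}\ge\sqrt{2j}\,q^{3/4}.$$

Hence $h(A)\ge q^{3/4}/\sqrt2$, and the second term of (4) is $\Omega(Nq^{3/4})$.

In contrast, the first term is $O(Nq^{2/3})$ for every $A$. This is clear if $|A|\ge q^{4/3}$. Otherwise, by subadditivity and point-line duality, we may assume that $A$ consists of points. Remove groups of $\lceil q^{5/6}\rceil$ collinear points for as long as possible, which gives at most $\sqrt q$ groups. Cut each group into blocks of size $\Theta(q^{1/3})$, and make the remaining points singletons. The cost of this partition at $x$ has three contributions.

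- The part containing $x$ contributes $O(q^{1/6})$.
- The parts at graph distance at least $2$ contribute $O(|A|/q)=O(q^{1/3})$.
- If $x$ is a line, it meets $O(q^{5/6})$ singletons, $O(q^{2/3})$ blocks from groups lying on $x$, and at most one block from each other group. These contribute $O(q^{1/3})$.

Thus $G(A)^2=O(q^{2/3})$. By Theorem 5, $\mathrm{OPT}_N$ exceeds the largest first term by a factor $\Omega(q^{1/12}/\ln^2q)$.

## VI. Related Work

Four lines of work bear on our results.

**Metric privacy:** The closest work is [1], whose problem and error measure we keep. Alvim et al. [4] compare metric mechanisms for distribution estimation experimentally. Xiang et al. [5] optimize Laplace scales for frequency and range queries, and Gu et al. [6] optimize flipping probabilities under item-dependent budgets. Both optimize within a fixed family of mechanisms. Acharya et al. [7] prove tight sample complexities in total variation for block-structured and high-low privacy with $\epsilon=O(1)$. Their block model already shows a gain from localizing the noise. Theorems 4 and 5 concern squared error for every $N$ and require no block structure.

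**Equal distances:** Ordinary local differential privacy is well understood through the work of Duchi et al. [8], Ye and Barg [9], Wang et al. [10] and Pan [11], including sharp constants that we do not improve. NPM combines the set-valued reports of [9], [10] with the likelihood of the exponential mechanism [12]. Theorem 2(c) is the metric analogue of their improvement over symmetric bit flipping.

**Finding heavy buckets:** Pruning a hierarchy is a standard way to find heavy hitters privately [13], [14], and geometric budgets across spatial scales appear in [15]. Algorithm 2 adapts these ideas. Algorithm 3 borrows successive halving [16], empirical variance bounds [17] and network decomposition [18]. It settles tests by their observed variance, because NPM controls only the total variance of a family.

**Lower bounds:** We use Assouad's method, which was developed for local privacy in [8] and used with sparse priors in [19]. The factorization (2) is the standard rectangle property of communication protocols. See [20], [21] for lower bounds against fully interactive locally private protocols.

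## VII. Conclusion

We have determined the optimal worst-case squared error of geo-indistinguishable histogram aggregation for every number of participants, up to a constant factor in fixed dimension and up to a polylogarithmic factor for arbitrary metrics. The constants are not optimized, so BFMM may remain preferable on small domains. For arbitrary metrics, it is open whether the logarithms can be removed and whether one round or polynomial time suffices.

## Appendix

### A. The proof of the upper bound in Theorem 4

Let $r_*=\min_kr_k$. Singletons in (3) give $\Psi_N\ge Ne^{-r_*}$. If $r_*\ge1$, then

$$W\le\sum_{j\ge1}(2j+3)^De^{-jr_*}\le C_De^{-r_*}.$$

So in all cases $N\min\{1,W\}\le C_D\Psi_N$. Theorem 2(b) now settles the case $W\le1/4$, and otherwise $N\le C_D\Psi_N$.

Note that $N\sigma=64\sqrt2\cdot5^D\Psi_N$. If $\sigma\ge N$, the zero estimate has error at most $N^2\le N\sigma$. So assume $\sigma<N$, which implies $t<N$.

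*Buckets outside $U$.* Let $T$ be a nonempty intersection of a cell with $S\setminus U$. It lies in the unit ball about the center of the cell. For the metric $\rho/2$, its vector has entries $u_{T,k}=1/(1-e^{-r_k/2})\le2/a_k$.

If some $k\in T$ has $r_k>1$, then the cell is $\{k\}$ and $\|u_T\|_2^2\le11$. Otherwise every $k\in T$ satisfies

$$v_k\ge\frac1{er_k^2}>\frac1{4\eta^2}=\frac{t^2}N.$$

Let $m=\lfloor N/t\rfloor\ge N/(2t)$. A subset $A\subseteq T$ of size $m$ would have $N\sum_{k\in A}v_k>mt^2\ge\Psi_N$ and $N^2/m\ge2\Psi_N$, contradicting (3). Hence $|T|<m$, and (3) gives $N\sum_{k\in T}v_k\le\Psi_N$. It follows that $\|u_T\|_2^2\le4e\Psi_N/N$.

The centers are $1$-separated, so $\sum_Te^{-\rho(x,T)/2}\le C_D$ for every $x$. By Theorem 2(a), the error outside $U$ is at most $C_D(N+\Psi_N)\le C_D\Psi_N$.

*Buckets in $U$.* At level $j$, the noise $\xi=Y_g-H(g)$ has variance $\sigma_j^2=2^{-j}\sigma^2$. The Laplace moment generating function gives $Ee^{\xi/\sigma_j}=(1-\frac1{2N})^{-N}\le2$, so

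$$\Pr[\xi\ge\sigma]\le2\exp(-2^{j/2}).\tag{7}$$

The decision to keep $k$ is independent of the level-$0$ noise. Therefore

$$E(\hat H_k-H_k)^2=H_k^2\Pr[k\text{ dropped}]+\sigma^2\Pr[k\text{ kept}].$$

If $H_k\le4\sigma$, the first term is at most $4\sigma H_k$. Suppose $H_k>4\sigma$. Every ancestor of $k$ has mass at least $H_k$, so by Chebyshev's inequality the first term is at most $4\sum_{j\ge1}\sigma_j^2\le4\sigma^2\le\sigma H_k$. The first terms thus sum to at most $4\sigma N$.

For the second terms, let $j(k)\ge1$ be the lowest level at which the ancestor of $k$ has mass at least $\sigma$. It exists because the only test of level $J$ has mass $N$. At most $5^DN/\sigma$ tests of level $j$ have mass at least $\sigma$. Since $U$ is $\eta$-separated, each is the ancestor of at most $(1+2^{j+1})^D$ buckets of $U$.

If $j(k)=j\ge2$, then (7) at level $j-1$ gives $\Pr[k\text{ kept}]\le3\exp(-2^{(j-1)/2})$. This bound is trivially true for $j=1$. Hence

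$$\sigma^2\sum_{k\in U}\Pr[k\text{ kept}]\le3\cdot5^DN\sigma\sum_{j\ge1}(1+2^{j+1})^D\exp(-2^{(j-1)/2})\le C_DN\sigma.$$

The total error is at most $C_D\Psi_N$. ∎

### B. The proofs of Lemma 1 and the upper bounds in Theorem 5

*Proof of Lemma 1(a).* Let $A$ be the set of the $n$ centers. Every $A'\subseteq A$ with $|A'|\ge n/2$ has $h(A')\le t$ by (5). By the minimax theorem, there is a distribution $\pi^{A'}$ on the nonempty subsets of $A'$ with

$$\sum_T\pi^{A'}_T\max\Big\{\frac{|A'|}{|T|},\sqrt{\frac{N|A'|}{|T|}}\Big\}\phi_T(x)\le t\quad\text{for all }x.\tag{8}$$

Start with $A'=A$ and weights $\mu_T=0$. Raise each $\mu_T$ continuously at rate $\pi_T^{A'}|A'|/|T|$. Whenever $\sum_{T\ni k}\mu_T$ reaches $1$, delete $k$ from $A'$ and switch to the new distribution. Stop when $|A'|<n/2$. The quantity $\sum_k\sum_{T\ni k}\mu_T$ grows at rate $|A'|\ge n/2$ and never exceeds $n$, so the process lasts at most two time units.

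Put $\gamma_T=\max\{1,\sqrt{N|T|/n}\}$. As $|A'|\le n$, the number $\gamma_T|A'|/|T|$ is at most the maximum in (8). Integrating over time gives $\sum_T\mu_T\gamma_T\phi_T\le2t$. Hence

$$\lambda_T=\frac{\mu_T\gamma_T}{2t},\qquad z_{T,k}=\frac{2t}{\gamma_T}\quad(k\in T)$$

is a design. It has coverage $1$ at each of the more than $n/2$ deleted centers, and it satisfies $\|z_T\|_\infty\le2t$ and $\|z_T\|_2^2\le4t^2n/N$.

Run NPM with $R=2$ and the notches $n_K$ of the corresponding clusters, anchored at their centers. Divide the decoded vector by $1-e^{-1/(2L)}\ge1/(4L)$. By Theorem 1 the resulting estimates have means $g_K(x)$, and the two norm bounds give (6). ∎

*Proof of Lemma 1(b).* Let $q=\lceil n/m\rceil\le4nt/N$. Within each cluster, split the given buckets into as few groups of size at most $q$ as possible. There are at most $m+3Lm\le4Lm$ groups. In each group, choose as anchor a bucket with the smallest $a_k$. By (5) and subadditivity, the set $A'$ of anchors has $G(A')\le4L\sqrt t$.

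Use the design of a least-cost decomposition of $A'$, with $R=2$. Give a bucket $k$ with anchor $k'$ the notch $a_{k'}\mathbf 1_k$. Theorem 1 gives $E[Z_k\mid x]=\mathbf 1_k(x)$. Moreover,

$$|Z_k|\le4e^2G(A')\le CLt,\qquad\|Z\|_2^2\le16e^4qG(A')^2\le CL^2t^2n/N.\qquad∎$$

*Proof of the upper bounds.* The case $W\le1/4$ is Theorem 2(b). If $t\ge N$, the zero estimate has error at most $N^2\le2\Lambda_N$. It remains to analyze Algorithm 3.

Let $X_i$ be independent with $|X_i|\le b$, let $V=\sum_iEX_i^2$, and let $u\ge1$. Bernstein's inequality and the lower-tail Chernoff bound give, respectively,

$$\Big|\sum_i(X_i-EX_i)\Big|\le C(\sqrt{uV}+bu),\qquad V\le2\sum_iX_i^2+2b^2u,\tag{9}$$

with total failure probability at most $3e^{-u}$. We apply (9) in two ways, with $u$ a large constant multiple of $L$.

First, fix one of the at most $2|S|$ tests $g$ and a round with participant set $I$. The first inequality, for $X_i=Mg(s_i)\mathbf 1[i\in I]$, gives

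$$\Big|M\sum_{i\in I}g(s_i)-H(g)\Big|\le C\big(\sqrt{MLH(g)}+ML\big).$$

Second, condition on the assignment and on the earlier rounds, and apply (9) to $X_i=Z_{i,g}$ for every test of the current family. By (6), the values $\sum_{i\in I}Z_{i,g}^2$ average at most $\beta^2$ over the family. They are therefore at most $2\beta^2$ for the settled tests, which satisfy

$$\Big|Y_g-M\sum_{i\in I}g(s_i)\Big|\le CM\beta L\le CL^4t.$$

By a union bound, with probability at least $1-1/(|S|N)$ every settled test satisfies

$$|Y_g-H(g)|\le t'+\sqrt{t'H(g)}.\tag{10}$$

Because of the clipping, the complementary event contributes at most $N$ to the error.

Assume (10). A settled test with $H(g)\le t'$ is then light. Tests of one color have disjoint supports, so each color has fewer than $N/t$ heavy clusters, and step 2 does not abort. A light test has $H(g)\le4t'+\sqrt{t'H(g)}$, so $H(g)\le7t'$. Hence every bucket set to zero has squared error $H_k^2\le7t'H_k$. A heavy bucket has $H_k>t'$, so its squared error is at most $4t'H_k$. All these buckets together contribute at most $7t'N$.

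At most $m$ buckets reach step 4. Let $H^{(M)}$ be the histogram of the participants of round $M$. Given the assignment and the earlier rounds, Theorem 2(a) and (5) bound the expected squared error on these buckets by $8M^2Nt+\|MH^{(M)}-H\|_2^2$. The last term has expectation at most $MN$. Clipping does not increase any error, so the total is at most $CL^4Nt=2CL^4\Lambda_N$. ∎

### C. The proofs of the lower bounds in Theorems 4 and 5

***Lemma 2:*** $\mathrm{OPT}_N\ge NW/(1+W)$.

*Proof:* Let $x$ attain the maximum in $W$, and draw the data independently from $p_k=e^{-\rho(x,k)}/(1+W)$, $k\in S$. By (2), the data remain independent given the transcript. Let $\pi_i$ be the posterior of $s_i$, and let $\hat s_i$ be its most likely value. The Bayes error is

$$\sum_iE(1-\|\pi_i\|_2^2)\ge\sum_iE(1-\|\pi_i\|_\infty)=\sum_i\Pr[\hat s_i\ne s_i].$$

Fix $i$ and put $\alpha_k=\Pr[\hat s_i\ne k\mid s_i=k]$. Privacy gives $\alpha_x\ge\sum_{k\ne x}e^{-\rho(x,k)}(1-\alpha_k)$. This rearranges to $\sum_kp_k\alpha_k\ge W/(1+W)$. ∎

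If $W\le1/4$, Lemma 2 gives the lower bound in Theorem 5. In that case unit balls are single points and $\Psi_N\le N\max_kv_k\le\frac{16}9NW$, so the lower bound in Theorem 4 follows too. From now on assume $W>1/4$, so that $\mathrm{OPT}_N\ge N/5$.

Let $\psi(y)=\min\{y^2,|y|\}$. It is increasing in $|y|$, and $\psi(\theta y)\le\theta\psi(y)$ for $0\le\theta\le1$.

***Lemma 3:*** Assume $W>1/4$. Let $p$ be a distribution on $S$, and let $\tau_k\in[0,1]$ for $k\in A$ and $\omega\in(0,1/2]$ satisfy $\omega\sum_k\tau_k\le1$. Suppose that either (i) $\omega=1/2$ and $c_k=a_k$ for all $k$, or (ii) $c_k=1$ for all $k$. Put $\Sigma=\sum_k\tau_k^2$, and suppose that

$$N\sum_{k\in A}\tau_k^2\,\psi\big(\tau_kc_kf(k)\big)\le\Sigma\quad\text{for all }f\in\mathcal C\text{ with }\langle p,f\rangle=1.\tag{11}$$

Then $\mathrm{OPT}_N\ge cN^2\omega\Sigma$.

*Proof:* Let $\bar p$ be the average of $p$ and the uniform distribution on $S$, so that $\bar p_k\le3/4$. Let $k'$ be a nearest neighbor of $k$, and put $q_k=(1-c_k)\mathbf 1_{k'}+c_k\bar p$. With $\delta=1/200$, define for $V\in\{0,1\}^A$

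$$P_V=\bar p+\delta\sum_k\tau_k\big(V_k\mathbf 1_k+(1-V_k)q_k-\bar p\big).$$

Call $V$ *admissible* if $\sum_kV_k\tau_k\le11$, and *good* if $\sum_kV_k\tau_k\le10$. For admissible $V$, the net multiple of $\bar p$ subtracted is at most $2\delta$ in case (i) and $11\delta$ in case (ii). So $P_V$ is a distribution with $P_V\ge\bar p/2\ge p/4$. Fix a private protocol, and let $\Pi_V$ be the law of its transcript when the data are drawn independently from $P_V$.

Fix a good $V$ and a bucket $k$ with $V_k=0$. Changing $V_k$ to $1$ gives an admissible vector $V^k$, with $P_{V^k}-P_V=\delta\tau_k(\mathbf 1_k-q_k)$. By (2),

$$\frac{d\Pi_{V^k}}{d\Pi_V}=\prod_i(1+y_i),\qquad y_i=\delta\tau_k\frac{\langle\mathbf 1_k-q_k,f_i\rangle}{\langle P_V,f_i\rangle}.$$

Each $1+y_i$ is itself a likelihood ratio, namely the one for changing only the distribution of participant $i$. Thus $E_Vy_i=0$.

The ratio $y_i$ is unchanged if we rescale $f_i$ so that $\langle p,f_i\rangle=1$. In both cases,

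$$0\le f_i(k)-(1-c_k)f_i(k')\le2c_kf_i(k).$$

In case (i), this follows from $e^{-r_k}\le f_i(k')/f_i(k)\le e^{r_k}$. Consequently,

$$-2\delta\tau_kc_k\le y_i\le8\delta\tau_kc_kf_i(k).$$

Since $y-\ln(1+y)\le\psi(y)$ for $y\ge-1/2$,

$$\mathrm{KL}(\Pi_V\|\Pi_{V^k})=\sum_iE_V[y_i-\ln(1+y_i)]\le8\delta\sum_iE_V\big[\psi(\tau_kc_kf_i(k))+\psi(\tau_kc_k)\big].$$

Applying (11) to each $f_i$ and to the constant function $1$ gives $\sum_{k:V_k=0}\tau_k^2\,\mathrm{KL}(\Pi_V\|\Pi_{V^k})\le16\delta\Sigma$. By the Pinsker and Cauchy–Schwarz inequalities,

$$\sum_{k:V_k=0}\tau_k^2\,\mathrm{TV}(\Pi_V,\Pi_{V^k})\le\sqrt{8\delta}\,\Sigma=\Sigma/5.\tag{12}$$

The $k$-th coordinates of $P_V$ and $P_{V^k}$ differ by $\delta\tau_k(1-c_k\bar p_k)\ge\delta\tau_k/4$. So for any estimator of this coordinate, the mean squared errors under $V$ and $V^k$ sum to at least $\frac{\delta^2\tau_k^2}{32}(1-\mathrm{TV}(\Pi_V,\Pi_{V^k}))$.

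Now let $V$ have independent Bernoulli($\omega$) entries. It is good with probability at least $9/10$, by Markov's inequality. Both vectors of a pair $(V,V^k)$ have probability at least $\omega\Pr[V]$, and for fixed $k$ these pairs are disjoint. Hence the largest value of $E_V\|\hat H/N-P_V\|_2^2$ over admissible $V$ is at least

$$\frac{\omega\delta^2}{32}\sum_{V\text{ good}}\Pr[V]\sum_{k:V_k=0}\tau_k^2\big(1-\mathrm{TV}(\Pi_V,\Pi_{V^k})\big)\ge\frac{\omega\delta^2\Sigma}{32}\Big(\frac12-\frac1{10}-\frac15\Big),$$

where we used (12). If the protocol has error $\mathcal E$, then $\mathcal E\ge N/5$, and the same value is at most $2\mathcal E/N^2+2/N\le12\mathcal E/N^2$. ∎

*A consequence of case (i).* Suppose that a nonzero vector $b\ge0$ on $A$ satisfies

$$\sum_{k\in A}b_k^2f(k)^2\le\langle p,f\rangle^2\quad\text{for all }f\in\mathcal C.\tag{13}$$

Let $g=\sum_kb_k/a_k$ and $\theta=\min\{g/N,\,1/(|A|g)\}$, and take $\tau_k^2=\theta b_k/a_k$. Then $\Sigma=\theta g$ and $\sum_k\tau_k\le\sqrt{|A|\theta g}\le1$. Using $\psi(y)\le y^2$, the left side of (11) is at most $N\theta^2\le\Sigma$. Lemma 3 gives

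$$\mathrm{OPT}_N\ge c\min\{Ng^2,\ N^2/|A|\}.\tag{14}$$

*The lower bound in Theorem 4.* Let $A\subseteq B(x,1)$ and $p=\mathbf 1_x$. Every $f\in\mathcal C$ has $f(k)\le ef(x)$ on $A$. So (13) holds with $b_k=(ea_k)^{-1}(\sum_{j\in A}a_j^{-2})^{-1/2}$. Here $g^2=e^{-2}\sum_{k\in A}a_k^{-2}\ge e^{-2}\sum_{k\in A}v_k$, and (14) gives $\mathrm{OPT}_N\ge c\Psi_N$.

*The first term of $\Lambda_N$.* Write the maximum over $x$ in the cost as a maximum over distributions. By the minimax theorem, some distribution $p$ satisfies

$$G(A)=\min_u\sum_T\|u_T\|_2\langle p,\phi_T\rangle,$$

where $u$ ranges over decompositions of $A$. Lagrange duality, followed by taking absolute values, gives $b\ge0$ with

$$\sum_{k\in A}b_k/a_k\ge G(A),\qquad\|b|_T\|_2\le\langle p,\phi_T\rangle\quad(\emptyset\ne T\subseteq A).$$

Set to zero all entries of $b$ below $1/(2|A|)$. Since $1/a_k\le G(A)$, we still have $\sum_kb_k/a_k\ge G(A)/2$.

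Let $f\in\mathcal C$ with $\langle p,f\rangle=1$, and let $T_y=\{k\in A:f(k)\ge y\}$. If $T_y$ is nonempty, then $f\ge y\phi_{T_y}$. Thus $\|b|_{T_y}\|_2\le\min\{1,1/y\}$, and this norm must vanish for $y>2|A|$. Therefore

$$\sum_kb_k^2f(k)^2=\int_0^\infty2y\,\|b|_{T_y}\|_2^2\,dy\le1+2\ln(2|A|).$$

Rescaling $b$ and applying (14) gives $\mathrm{OPT}_N\ge c\min\{NG(A)^2,N^2/|A|\}/\ln(2|S|)$.

*The second term of $\Lambda_N$.* Let $p$ attain $h=h(A)$. Taking $T=A$ shows that $h\le\sqrt N$. Let $f\in\mathcal C$ with $\langle p,f\rangle=1$, and order $A$ so that $f(k_1)\ge f(k_2)\ge\cdots$. For $T=\{k_1,\dots,k_j\}$, we have $\langle p,\phi_T\rangle\le1/f(k_j)$. With $w=|A|/(jN)$, the definition of $h$ gives $hf(k_j)/N\le\max\{w,\sqrt w\}$, and so

$$\psi\big(hf(k_j)/N\big)\le\frac{|A|}{jN}.$$

Let $\ell=1+\ln|A|$ and $\tau=h/(N\ell)\le1$. Summing over $j$ gives $N\sum_k\psi(\tau f(k))\le|A|$. This is (11) in case (ii), with all $\tau_k=\tau$. Taking $\omega=\min\{1/2,\,1/(|A|\tau)\}$ in Lemma 3 gives

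$$\mathrm{OPT}_N\ge cN^2\min\{|A|\tau^2,\tau\}\ge\frac{c\min\{|A|h^2,\ Nh\}}{\ell^2}.$$

Maximizing the last two lower bounds over $A$ completes the proof of Theorem 5. ∎
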